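\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Str}{Str}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathcal R}
\newcommand{\X}{\mathcal X}
\newcommand{\Cv}{\mathcal C}
\newcommand{\Sc}{\mathcal S}
\newcommand{\U}{\mathsf U}
\newcommand{\ts}{\mathsf t}
\newcommand{\eb}{\bar\eta}

\begin{document}

\title{Fractal dimensions of the critical power-law sigma model in the strong coupling limit: the crossover at $q=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first virial correction to the eigenfunction moments $I_q$ of the supersymmetric non-linear sigma model has a pole at $q=1/2$. For the unitary symmetry class and $0<q<1$ we replace the expansion by an exact differential equation, valid for any non-negative coupling matrix on a finite lattice. For the critical power-law model on a ring, with small amplitude $B$, we estimate its coefficient uniformly in the system size $N$. We prove that, as $N\to\infty$ at fixed $B$, every limit point of $-\ln I_q/\ln N$ has the form $q-\frac12-[(q-\frac12)^2+(\kappa_q+o(1))B]^{1/2}$. Here $\kappa_q$ is explicit, and the error vanishes as $B\to0$ uniformly on compact subsets of $0<q<1$. In particular, the fractal dimension at $q=1/2$ is asymptotic to $2\pi^{-1/4}\sqrt B$.
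\end{abstract}

\section{Introduction}

Eigenfunctions at an Anderson transition are multifractal, and the standard field theory for their statistics is the supersymmetric non-linear $\sigma$-model of Efetov \cite{Efetov}. In the unitary class, on a lattice of $N$ sites, its action is
\begin{equation}\label{action}
S=\frac1t\sum_{x\ne y}U_{xy}\Str Q_xQ_y+\eta\sum_x\Str\Lambda Q_x .
\end{equation}
Here $U_{xy}=U_{yx}\ge0$, $t>0$, and the $4\times4$ supermatrices $Q_x$ satisfy $Q_x^2=1$. The matrix $\Lambda$ equals $\pm1$ on retarded and advanced components, and $k$ below equals $\pm1$ on bosonic and fermionic ones. With the invariant Berezin measure $DQ$, the integer moments of the eigenfunctions at a site $0$ are
\begin{equation}\label{Il}
I_l=\lim_{\eta\to0}\frac{\eta^{l-1}}4\int DQ\,\Str^l(Q_0k\Lambda)\,e^{-S},\qquad l=1,2,\dots
\end{equation}
We check in Appendix \ref{appA} that they are the moments of a unique measure $\mathcal P$ on $(0,\infty)$, the distribution of the intensities. For real $q>0$ one sets $I_q=\int z^q\,\mathcal P(dz)$.

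Ossipov \cite{O12} studied the strong coupling limit $t\to\infty$ by a virial expansion, adapting the method of Ref.~\cite{YO07}. The main application was the critical power-law model \cite{MFD96} on the ring $\mathbb Z_N$,
\begin{equation}\label{power}
\frac8tU_{xy}=\frac{B^2\pi^2}{N^2\sin^2(\pi(x-y)/N)} .
\end{equation}
For $q>1/2$ the first order gives
\begin{equation}\label{virial}
I_q=\Gamma(q+1)\Big(1-B\frac{\Gamma(q-1/2)}{\Gamma(q-1)}\ln N+\dots\Big),
\qquad d_q=B\frac{\Gamma(q-1/2)}{\Gamma(q)},
\end{equation}
where $d_q$ is read off from the assumed law $I_q\propto N^{-\tau_q}$, $\tau_q=(q-1)d_q$.

This calculation has two limitations. The correction is small only when $B\ln N\ll1$, whereas a fractal dimension refers to $N\to\infty$ at fixed $B$. Moreover, the correction diverges at $q=1/2$. The same pole appears for power-law banded matrices in the work of Mirlin and Evers \cite{ME00}, which rests on Levitov's picture of resonant pairs \cite{L90}. For such matrices Bogomolny and Giraud \cite{BG12} found the first order term at $q<1/2$, and it diverges at $q=1/2$ as well.

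Rigorous work on related models concerns other regimes. It includes the derivation of the nearest-neighbour $\sigma$-model from block band matrices \cite{SS18}, localization in the Wegner orbital model \cite{PSSS}, and lower bounds on localization lengths of power-law matrices with large bandwidth \cite{FYY}.

In this paper we remove both limitations for $0<q<1$. Put
\begin{equation}\label{kappa}
q_*=\min(q,1-q),\qquad \kappa_q=\frac{2q_*\,\Gamma(3/2-q_*)}{\Gamma(1-q_*)} .
\end{equation}
Our main result, Theorem \ref{main}, concerns the model (\ref{power}) at fixed small $B$. It states that every limit point $\tau_q$ of $-\ln I_q/\ln N$ satisfies
\begin{equation}\label{result}
\tau_q=q-\tfrac12-\sqrt{(q-\tfrac12)^2+(\kappa_q+o(1))B},
\end{equation}
where $o(1)\to0$ as $B\to0$, uniformly on compact subsets of $(0,1)$. At fixed $q\in(1/2,1)$ this proves the formula for $d_q$ in Eq.~(\ref{virial}). It also describes the window $|q-1/2|\lesssim\sqrt B$, in which first order perturbation theory fails. We do not treat $q>1$.

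Section \ref{sec_method} introduces a random matrix representation and the rules for averaging over it. Section \ref{sec_moments} derives an exact formula for $I_q$ with a general coupling matrix. Section \ref{sec_power} applies it to the critical model, and Section \ref{sec_concl} discusses the outcome. Three longer proofs are given in the appendices.

\section{Method of absorbing sites}\label{sec_method}

Attach a copy of $\mathbb C^n$ to every site. We write $P_X$ for the projection onto a set of sites $X$, $T_{XY}=P_XTP_Y$, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Let
\begin{equation}
H=V+T,\qquad V=-i(1+\U)(1-\U)^{-1},\qquad \U=\textstyle\bigoplus_x\U_x ,
\end{equation}
where the $\U_x$ are independent Haar unitaries. The Hermitian matrix $T$ has $T_{xx}=0$. For $x<y$ the entries of $T_{xy}$ are independent complex Gaussians of variance $\beta_{xy}/n^2$, where $\beta_{xy}=2U_{xy}/t$. Let $e$ be an independent uniform unit vector at site $0$. The $\sigma$-model arises as $n\to\infty$, and this limit is always taken first.

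Put $\eb=\eta/n\le1$. For a set of sites $D$ we replace $V$ by $-i$ outside $D$:
\[
W_D=\eb+P_{D^c},\qquad G_D=(P_DV+T-iW_D)^{-1},\qquad \R_D=W_D^{1/2}G_DW_D^{1/2}.
\]
Then $\im G_D=G_D^*W_DG_D=G_DW_DG_D^*$. Hence $1+2i\R_D$ is unitary and $\|\R_D\|\le1$. For $D\ni0$ define
\begin{gather*}
u_D=W_D^{1/2}G_De,\qquad \psi_D=\eb^{1/2}G_De,\qquad \phi_D=\|P_{D^c}G_De\|^2,\\
\rho_D=\|u_D\|^2=\|\psi_D\|^2+\phi_D,\qquad p_D=\phi_D/\rho_D .
\end{gather*}
Thus $p_D$ is the fraction of the flux from the source $e$ that escapes from $D$. Note that $\|u_D-\psi_D\|^2\le\phi_D$. A tilde marks the same objects built from $G_D^*$, and $\tilde\rho_D=\rho_D$. With $\Pi$ the projection orthogonal to $u_D$, put
\[
\nu_D=\frac{\tr P_D\im G_D}n,\qquad
\nu_D^\perp=\frac{\|\Pi W_D^{1/2}G_DP_D\|_2^2}n,\qquad
s_D=\frac{\|\psi_D-\tilde\psi_D\|^2}{4\rho_D}.
\]
The subscript is omitted when $D$ is the whole lattice. We have
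\begin{equation}\label{geom}
\nu_D\le\nu_D^\perp+s_D/\eta,\qquad
\|\Pi\tilde u_D\|^2\le16\rho_D(\eta\nu_D^\perp+\tilde p_D).
\end{equation}
The first bound holds because $n(\nu_D-\nu_D^\perp)=\|P_D(\im G_D)e\|^2/\rho_D$. For the second, apply $\Pi$ to $u_D-\tilde u_D=2i\R_D(P_D+P_{D^c})\tilde u_D$.

Let $\E_D$ and $\Prob_D$ integrate over $V_x$, $x\notin D$, with everything else fixed. Part (a) of the next lemma is the averaging rule of Cauchy ensembles \cite{Lloyd,Brouwer}. Part (c) is a weak $L^1$ bound of the kind used in Ref.~\cite{AM}. Part (d) is a Wegner--Minami estimate \cite{Minami,GV}, and (e) is a weighted variant of it.

\begin{lemma}\label{rules}
Let $T$ be any Hermitian matrix, $D\subset D'$, $X=D'\setminus D$ and $0<q\le1$. Let the vector $v$ and the matrices $K_1,K_2$ be independent of $V_x$, $x\notin D$.

(a) $\E_D\,\mathsf p(G_{D'})=\mathsf p(G_D)$ for every polynomial $\mathsf p$ in the entries, and $\E_D\|G_{D'}v\|^{2q}\ge\|G_Dv\|^{2q}$.

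(b) $\E_D\|W_{D'}^{1/2}G_{D'}(V+i)P_Xv\|^2=\|P_Xv\|^2$. Consequently
\[\E_D\|W_{D'}^{1/2}(G_{D'}-G_D)v\|^2=\|P_XG_Dv\|^2 .\]

(c) $\Prob_D(\|K_1(G_{D'}-G_D)K_2\|_2>\lambda)\le C\|K_1G_DP_X\|_2\|P_XG_DK_2\|_2/\lambda$.

(d) If $a=\sum_{x\in X}a_xP_x\ge0$, then $\E_D\tr\wedge^l(a\,(\im G_{D'})\,a)\le(n\sum a_x^2)^l/l!$.

(e) If $0\in D$, then $\E_\emptyset[\rho_D^q\nu_D^\perp]\le|D|\,\E_\emptyset\rho_D^q$.
\end{lemma}

Since $-V$ has the same law as $V$, each statement has a version for $G^*$. We use these versions without comment.

\begin{proof}
Put $Y=T-iW_{D'}$, $\Sc=(Y+i)(Y-i)^{-1}$, and set $\U_x=-1$ outside $D'$. Then $1-\Sc^*\Sc=4(Y^*+i)^{-1}W_{D'}(Y-i)^{-1}>0$. For $f$ supported in $D'$,
\begin{gather}
G_{D'}=(Y-i)^{-1}(1-\U\Sc)^{-1}(1-\U),\label{cayley}\\
\|W_{D'}^{1/2}G_{D'}(V-i)f\|^2=\re\langle f,Ff\rangle,\qquad F=(1+\U\Sc)(1-\U\Sc)^{-1}.\label{cara}
\end{gather}
Multiply $\U_x$, $x\in X$, by $\zeta$. For $|\zeta|=1$ the law is unchanged. The matrix (\ref{cayley}) is holomorphic for $|\zeta|\le1$ and equals $G_D$ at $\zeta=0$. The mean value property and subharmonicity give (a).

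For $f=\U P_Xv$ we have $\langle f,Ff\rangle=\langle P_Xv,(1+\Sc\U)(1-\Sc\U)^{-1}P_Xv\rangle$. The last expression is holomorphic in $\zeta$, with value $\|P_Xv\|^2$ at $0$. Since $(V-i)\U=V+i$ and $G_{D'}-G_D=-G_{D'}(V+i)P_XG_D$, we obtain (b).

For (c), let $\mathsf r=1+2iP_XG_DP_X$, a strict contraction on the range of $P_X$. The resolvent identity gives $G_{D'}-G_D=2iG_D\mathcal TG_D$ with
\[
\mathcal T=\U_X(1-\mathsf r\U_X)^{-1}=\mathsf r^*[(1-\mathsf r\U_X)^{-1}-1]+(1-\mathsf r^*\mathsf r)\mathcal T .
\]
Kolmogorov's inequality states that a holomorphic function $h$ with positive real part has $|h|>\lambda$ on a fraction at most $C|h(0)|/\lambda$ of the unit circle. After polarization it controls the first term. For the second, $\E_D\|(1-\mathsf r^*\mathsf r)^{1/2}\mathcal Tv\|^2=\|v\|^2$ as in (b). Thus $\Prob_D(|\langle v_1,\mathcal Tv_2\rangle|>\lambda)\le C\|v_1\|\|v_2\|/\lambda$. Now take $v_1=P_XG_D^*K_1^*\gamma_1$ and $v_2=P_XG_DK_2\gamma_2$ with independent standard Gaussian vectors. This proves (c), because for any matrix $K$ the event $|\langle\gamma_1,K\gamma_2\rangle|\ge\|K\|_2/2$ has probability bounded below.

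For (d) and (e), let $f$ run over the standard basis in $D'$ and put $b_f=W_{D'}^{1/2}G_{D'}(V-i)f$. Multiply row $f$ of $\U$ by a uniform phase. By Eq.~(\ref{cayley}) the line $\mathbb Cb_f$ stays fixed, while $u_{D'}$ and the other $b_{f'}$ change by multiples of $b_f$. By Eq.~(\ref{cara}) the phase average of $\|b_f\|^2$ is $1$.

The Gram determinant of $b_{f_1},\dots,b_{f_l}$ is $\|b_{f_1}\|^2$ times a factor that does not depend on the phase of row $f_1$. This factor is at most the Gram determinant of the other vectors. By induction the mean is at most $1$. Since $(V-i)^{-1}$ is a contraction commuting with $a$, (d) follows.

Finally take $D'=D$, and let $d$ be the distance from $u_D$ to $\mathbb Cb_f$. Then
\[
\rho_D^q\|\Pi b_f\|^2=\rho_D^{q-1}d^2\|b_f\|^2\le d^{2q}\|b_f\|^2 .
\]
The phase average of the right side is $d^{2q}\le\rho_D^q$. Summing over $f$ gives (e).
\end{proof}

\section{Moments of the eigenfunctions}\label{sec_moments}

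In this section the coupling matrix is arbitrary and $0<q<1$. The Herglotz functions $g_n(\omega)=\langle e,(H-\omega/n)^{-1}e\rangle$ are tight by Lemma \ref{rules}(c). Let $g$ be any subsequential limit in law. The following is proved in Appendix \ref{appA}.

\begin{proposition}\label{ident}
The law of $g$ is invariant under real translations, and
\[
\im g(E+i\eta)=\sum_\alpha\frac{z_\alpha\eta}{(\lambda_\alpha-E)^2+\eta^2}
\]
with distinct $\lambda_\alpha$. The points $(\lambda_\alpha,z_\alpha)$ have intensity $\pi^{-1}d\lambda\,\mathcal P(dz)$, where $\mathcal P$ is the unique measure on $(0,\infty)$ with the moments (\ref{Il}). Moreover, $\E(\im g)^q=\E(\im g)^{1-q}$.
\end{proposition}

The last property is the known symmetry of the local density of states in $\sigma$-models \cite{MFME06}. Define
\begin{gather*}
\rho=\im g(i\eta),\qquad \theta=\eta|g'(i\eta)|/\rho,\qquad s=(1-\eta\,\partial_\eta\ln\rho)/2,\\
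M_q(\eta)=\E\rho^q,\qquad \Phi_q(\eta)=\E[\rho^q(1-\theta^2)].
\end{gather*}
At finite $n$, $\rho$ and $s$ agree with the quantities of Section \ref{sec_method}, and $\theta=|\langle\tilde\psi,\psi\rangle|/\rho$. A single level gives $\theta=1$, so $\Phi_q$ requires at least two levels to contribute.

Lemma \ref{rules}(a) gives $\E g_n\to i$. Averaging over $e$ and using Lemma \ref{rules}(d), we get $\E\rho^2\le2\E(n^{-1}\tr P_0\im G)^2\le2+2/\eta$. Hence $M_q$, $\Phi_q$ and $\E[\rho^qs]$ are the limits of their finite-$n$ versions. H\"older's inequality gives
\begin{equation}\label{Mlow}
(2+2/\eta)^{q-1}\le M_q(\eta)\le1 .
\end{equation}

Since $\im g$ is harmonic, $(\partial_E^2+\partial_\eta^2)(\im g)^q=q(q-1)(\im g)^{q-2}|g'|^2$. Harnack's inequality allows us to differentiate under the expectation, and the $E$-derivative then vanishes by translation invariance. This gives
\begin{equation}\label{ode}
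\eta^2M_q''=-q(1-q)(M_q-\Phi_q).
\end{equation}
As $qM_q-\eta M_q'=2q\,\E[\rho^qs]$, an equivalent form is
\[
\frac d{d\eta}\big(\eta^{q-1}\E[\rho^qs]\big)=-\tfrac12(1-q)\,\eta^{q-2}\Phi_q .
\]
The function being differentiated vanishes at infinity. To find its value at zero, use $\rho s=\sum z_\alpha\eta^3/(\lambda_\alpha^2+\eta^2)^2$ and translation invariance:
\[
\eta^{q-1}\E[\rho^qs]=\E\sum_{\lambda_\alpha\in[0,1]}\int\frac{z_\alpha\,d\lambda}{(1+\lambda^2)^2}
\big[\eta\im g(\lambda_\alpha+\eta\lambda+i\eta)\big]^{q-1}.
\]
The bracket is at least $z_\alpha/(1+\lambda^2)$ and tends to this value as $\eta\to0$. The limit is therefore $\pi^{-1}I_q\int(1+\lambda^2)^{-1-q}d\lambda$. We have proved the following.

\begin{theorem}\label{exact}
Let $N$ be finite, $U_{xy}\ge0$, $t>0$ and $0<q<1$. Then Eq.~(\ref{ode}) holds, $M_q$ and $\Phi_q$ are invariant under $q\to1-q$, and
\begin{equation}\label{Iq}
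I_q=\frac{\sqrt\pi\,(1-q)\Gamma(q+1)}{2\,\Gamma(q+1/2)}\int_0^\infty\eta^{q-2}\Phi_q(\eta)\,d\eta .
\end{equation}
\end{theorem}

The problem is thus reduced to the ratio $\Phi_q/M_q$. In the critical model this ratio turns out to be of order $B$, with no factor $\ln N$ and no pole.

\section{Critical power-law $\sigma$-model}\label{sec_power}

By symmetry it suffices to study $\Phi_q/M_q$ for $q\in[q_0,1/2]$, with $q_0>0$ fixed. Constants $C$ depend at most on $q_0$, and $B$ is small. Let $|x-y|$ be the distance on the ring. Given a centre, $[a,b)$ denotes the set of sites whose distance from it lies in that interval.

Sections \ref{sec_escape} and \ref{sec_apriori} use only the bound $\beta_{xy}\le B^2/|x-y|^2$, which Eq.~(\ref{power}) satisfies.

A Gaussian matrix with independent entries has mean norm at most $C(\sigma_1+\sigma_2\sqrt{\ln(\text{dimension})})$, where $\sigma_1^2$ is the largest row or column sum of the variances and $\sigma_2^2$ is the largest variance \cite{BvH}. By Gaussian concentration, with probability tending to one as $n\to\infty$, all $X,Y$ satisfy
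\begin{equation}\label{norm0}
n\|T_{XY}\|^2\le C\max_{x\in X}\sum_{y\in Y}\beta_{xy}+C\max_{y\in Y}\sum_{x\in X}\beta_{xy}.
\end{equation}
In particular,
\begin{equation}\label{norm}
n\|T\|^2\le CB^2,\qquad n\|T_{XY}\|^2\le CB^2/\dist(X,Y).
\end{equation}
By uniform integrability we may restrict all expectations to this event. We also take $n\ge N^2$.

\subsection{Escape from a box}\label{sec_escape}

Put $\ts_D(X,Y)=\|P_X\R_DP_Y\|_2$. The next lemma bounds the transmission through a shell uniformly in its width. It is proved in Appendix \ref{appB}.

\begin{lemma}\label{barrier}
Let $T$ satisfy Eq.~(\ref{norm}), let $\ell$ be a power of $3$, and let $2\ell\le R\le K\ell$. For any centre put $I=[0,R-\ell)$, $J=[R-\ell,R)$ and $O=[R,\infty)$. Let $D\subset[0,R-3\ell)$ or $D\subset[R+\ell,\infty)$. If $\sigma^2=B^2(1+\nu_D/\ell)$ is below a small constant, then
\[
\E_D\,\ts_{D\cup J}(O,I)^2+\E_D\|P_O\R P_I\|_2^2\le CK\sigma^2 .
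\]
The same holds with $O$ and $I$ interchanged.
\end{lemma}

\begin{lemma}\label{step}
Let $r\ge1$ and $K\ge9$ be powers of $9$. With centre $0$, put $A=[0,r)$, $D=[0,Kr)$ and
\[
\chi=\|P_{[Kr-r,\infty)}G_Ae\|^2/\rho_A,\qquad \sigma^2=B^2(1+\nu_A/r).
\]
Then $\E_A[\rho_D^qp_D]\le\rho_A^q\big(C\chi+C\chi^qp_A+C_K\sigma^qp_A^{1-q/2}\big)$.
\end{lemma}

\begin{proof}
Rescale $e$ so that $\rho_A=1$, and write $p=p_A\ge\chi$. Let $J=[Kr-r,Kr)$ and $A'=A\cup J$. Put
\[
\mathsf x=\|W_{A'}^{1/2}(G_{A'}-G_A)e\|^2,\qquad \mathsf y=\|P_{D^c}(G_D-G_{A'})e\|^2 .
\]
Then $\phi_D\le3(\chi+\mathsf x+\mathsf y)$. Lemma \ref{rules}(a,b) gives $\E_A\mathsf x\le\chi$ and $\E_A\mathsf y\le\E_A\phi_{A'}\le p$. Lemma \ref{rules}(c), Lemma \ref{barrier} and the Cauchy--Schwarz inequality give
\[
\bar{\mathsf y}:=\E_A\min(\mathsf y,1)\le\min(p,\,C_K\sigma\sqrt p).
\]
If $\sigma$ is too large for Lemma \ref{barrier}, this bound is trivial.

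Let $\Omega=\{\rho_D<1/8\}$. If $p\le1/2$, then $\|\psi_D-\psi_A\|^2\ge1/8$ on $\Omega$. Also $\E_{A'}\|\psi_D-\psi_A\|^2\le\mathsf x+\phi_{A'}\le3\mathsf x+2p$. For every $p$ we conclude that $\Prob_{A'}(\Omega)\le C(p+\mathsf x)$ and $\Prob_A(\Omega)\le Cp$.

Now $\rho_D^qp_D\le h(\phi_D)$, where $h(\phi)=8\min(\phi,\phi^q)+\min(\phi,1)^q1_\Omega$ is increasing and subadditive. The bounds above and H\"older's inequality give
\begin{gather*}
\E_Ah(\chi+\mathsf x)\le C(\chi+\chi^qp),\\
\E_Ah(\mathsf y)\le C(\bar{\mathsf y}+p^q\bar{\mathsf y}^{1-q}+\bar{\mathsf y}^qp^{1-q})\le C\bar{\mathsf y}^qp^{1-q}.
\end{gather*}
The last step uses $\bar{\mathsf y}\le p$ and $q\le1/2$.
\end{proof}

Write $\langle\,\cdot\,\rangle_A=\E[\rho_A^q\,\cdot\,]/\E\rho^q$. Lemma \ref{rules}(a) gives $\langle1-p_A\rangle_A\le1\le\langle1\rangle_A$. Using $\rho_A^qs_A\le\|\psi_A-\tilde\psi_A\|^{2q}$, $2q\le1$ and $\E_A\|\psi-\psi_A\|^2=\phi_A$, we get
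\begin{equation}\label{sA}
\langle s_A\rangle_A\le\min\big(2,\ 2\langle s\rangle^q+\langle p_A^q+\tilde p_A^q\rangle_A\big).
\end{equation}
Put $b=B^2/(\eta r)$. By Eq.~(\ref{geom}) and Lemma \ref{rules}(e),
\begin{equation}\label{sigma}
\langle\sigma^2\rangle_A\le3B^2\langle1\rangle_A+b\langle s_A\rangle_A .
\end{equation}
For $X\subset A^c$ the equation for $G_Ae$ reads $i(1+\eb)P_XG_Ae=P_XTG_Ae$. Using it twice gives
\begin{equation}\label{flux}
\|P_XG_Ae\|^2\le\eb^{-1}\big(\|T_{XA}\|+\|T\|^2\big)^2\|\psi_A\|^2 .
\end{equation}
Hence $\langle\chi\rangle_A\le Cb$, and $\langle p_A\rangle_A\le Cb$ when $r=1$. Take $K=9$ in Lemma \ref{step} and apply Young's inequality to the two products. For small $B$ the result is
\[
\langle p_D\rangle_D\le\tfrac1{18}\langle p_A\rangle_A+C(B^2+b).
\]
Since $b$ decreases by a factor $9$ at each step, induction gives, for every power $r$ of $9$,
\begin{equation}\label{escape}
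\langle p_A+\tilde p_A\rangle_A\le CB^2\big(1+1/(\eta r)\big).
\end{equation}

\subsection{The ratio $\Phi_q/M_q$}\label{sec_apriori}

Let $\Psi(v,\tilde v)=\|v\|^q\sin\angle(v,\tilde v)$, with the angle taken between complex lines. Then $\rho^q(1-\theta^2)=\Psi(\psi,\tilde\psi)^2$. The sine is a metric on lines, and $\sin\angle(v_1,v)\le\|v_1-v\|/\|v\|$. So if $\|v\|=\|\tilde v\|\ge1$, then
\begin{equation}\label{lip}
|\Psi(v_1,\tilde v_1)-\Psi(v,\tilde v)|\le2\min(\Delta,\Delta^q),\qquad \Delta=\|v_1-v\|+\|\tilde v_1-\tilde v\| .
\end{equation}
Compare $(\psi,\tilde\psi)$ with $(u_A,\tilde u_A)$ after rescaling to $\rho_A=1$. By Eq.~(\ref{geom}),
\[
\E_A\Psi(\psi,\tilde\psi)^2\le C\rho_A^q(\eta\nu_A^\perp+p_A+\tilde p_A).
\]
Choose $r$ of order $B/\eta$, or take $A$ to be the whole ring. Lemma \ref{rules}(e) and Eq.~(\ref{escape}) then give
\begin{equation}\label{apriori}
\Phi_q\le CBM_q\quad(\eta\le B),\qquad \Phi_q\le C\eta NM_q\quad(\eta>0).
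\end{equation}

In terms of $m=q-\eta M_q'/M_q=2q\langle s\rangle\in[0,1]$, Eq.~(\ref{ode}) becomes
\begin{equation}\label{riccati}
\frac{dm}{d\ln(1/\eta)}=q(1-q)\frac{\Phi_q}{M_q}-(1-2q)m-m^2 .
\end{equation}
For $\eta\le B$ the right side is at most $CB-m^2$. Therefore
\begin{equation}\label{offres}
\langle s\rangle\le C\sqrt B\qquad\text{for }\eta\le\eta_B:=B\exp(-B^{-1/2}).
\end{equation}
This says that, under the weight $\rho^q$, the levels carrying the local density of states lie mostly outside the window $|\lambda|\lesssim\eta$. The leading contribution to $\Phi_q$ then comes from one level inside that window, at a distance of order $B/\eta$ from the source. It is evaluated in Appendix \ref{appC}.

\subsection{Fractal dimensions}

\begin{proposition}\label{sharp}
For the couplings (\ref{power}), as $B\to0$,
\[
\frac{\Phi_q(\eta)}{M_q(\eta)}=2B\,\frac{\Gamma(3/2-q)}{\Gamma(2-q)}+o(B),
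\]
uniformly in $q\in[q_0,1/2]$, in $N$, and in $1/N\le\eta\le\eta_B$.
\end{proposition}

\begin{theorem}\label{main}
Consider the unitary $\sigma$-model with the couplings (\ref{power}). For every $q_0\in(0,1/2)$ and $\varepsilon\in(0,1)$ there is $B_0>0$ with the following property. If $0<B<B_0$ and $q_0\le q\le1-q_0$, then for all sufficiently large $N$
\[
N^{-\tau_q^-}\le I_q\le N^{-\tau_q^+},\qquad
\tau_q^\pm=q-\tfrac12-\sqrt{(q-\tfrac12)^2+(1\pm\varepsilon)\kappa_qB},
\]
where $\kappa_q$ is given by Eq.~(\ref{kappa}).
\end{theorem}

\begin{proof}
Apply Eq.~(\ref{riccati}) with $q_*$ in place of $q$. By Proposition \ref{sharp}, its first term lies between $(1\pm\varepsilon/4)\kappa_qB$ on $[1/N,\eta_B]$. Let $m_\pm$ be the positive roots of
\[
m^2+(1-2q_*)m=(1\pm\varepsilon/2)\kappa_qB .
\]
Outside $[m_-,m_+]$ the right side of Eq.~(\ref{riccati}) points towards this interval and is bounded away from zero. So $m$ enters the interval within a range of $\ln(1/\eta)$ independent of $N$, and stays there. With Eq.~(\ref{Mlow}) this gives
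\[
c_1\eta^{q_*-m_-}\le M_q(\eta)\le c_2\,\eta^{q_*-m_+},\qquad 1/N\le\eta\le\eta_B,
\]
where $c_1,c_2>0$ do not depend on $N$. By Proposition \ref{sharp}, $\Phi_q$ obeys bounds of the same form.

This range of $\eta$ therefore contributes to Eq.~(\ref{Iq}) an amount between constant multiples of $N^{1-q-q_*+m_\pm}$. Both exponents are positive. The range $\eta>\eta_B$ contributes a bounded amount.

The function $M_q$ is positive and concave on $(0,\infty)$, hence non-decreasing. By Eq.~(\ref{apriori}), the range $\eta<1/N$ thus contributes at most $CN^{1-q}M_q(1/N)$, which obeys the same upper bound. Finally,
\[
1-q-q_*+m_\pm=\tfrac12-q+\sqrt{(q-\tfrac12)^2+(1\pm\varepsilon/2)\kappa_qB},
\]
and the constants are absorbed for large $N$.
\end{proof}

\section{Conclusions}\label{sec_concl}

At fixed $q$ and as $B\to0$, Theorem \ref{main} gives three regimes:
\[
\tau_q=\begin{cases}
2q-1+B\,\Gamma(1/2-q)/\Gamma(-q)+o(B), & 0<q<1/2,\\
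-\pi^{-1/4}\sqrt B+o(\sqrt B), & q=1/2,\\
B\,\Gamma(q-1/2)/\Gamma(q-1)+o(B), & 1/2<q<1 .
\end{cases}
\]
The last line is the prediction of Ref.~\cite{O12}, now proved with $N\to\infty$ taken first. The first line agrees with the random matrix calculation of Ref.~\cite{BG12}. The middle line shows that $d_{1/2}$ has no expansion in integer powers of $B$.

The origin of the pole is visible in Eq.~(\ref{riccati}). The first order formulas result from dropping $m^2$ in the equation for its stationary point, and this is justified only when $|q-1/2|\gg\sqrt B$.

We have bounded the upper and lower exponents, but have not shown that they coincide at fixed $B$. The range $q>1$ needs a different argument, since the proof of Lemma \ref{rules}(e) uses $q\le1$.

\appendix

\section{Identification with the $\sigma$-model}\label{appA}

Here we prove Proposition \ref{ident}.

\emph{Symmetries.} Take $Y=T-\omega/n$ in Eq.~(\ref{cayley}). Then
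\[
(V+Y)^{-1}=i(Y-i)^{-1}F(Y+i)^{-1}+Y(1+Y^2)^{-1}.
\]
We have $\|Y\|=O(n^{-1/2})$ in probability, and matrix elements of $F$ between unit vectors are tight by Kolmogorov's inequality. So $g_n-i\langle e,Fe\rangle\to0$ in probability.

Since $\Sc=-e^{-2i\arctan Y}$, a real shift gives $\Sc(\omega+E)=e^{2iE/n}\Sc(\omega)+O(n^{-2})$. The phase is absorbed into $\U$. The error is negligible because $\|(1-\U\Sc)^{-1}\|=O(n)$ and, by Eq.~(\ref{cara}), $\E_\emptyset\|(1-\U\Sc)^{-1}e\|^2=O(n)$. This proves translation invariance.

Under $\U\to(1+(\zeta-1)ee^*)\U$, the Schur complement formula gives $\langle e,Fe\rangle=(1+\zeta\mathsf f)/(1-\zeta\mathsf f)$, with $|\mathsf f|<1$ independent of $\zeta$. Its real part is a Poisson kernel. The $q$th moment of this kernel over $|\zeta|=1$ is a Legendre function $P_{q-1}=P_{-q}$. This proves the symmetry $q\to1-q$.

\emph{Atoms.} Let $\lambda_\alpha/n$ and $\varphi_\alpha$ be the eigenvalues and eigenvectors of $H$. Put $w_\alpha=\|P_0\varphi_\alpha\|^2$ and $z_\alpha=n|\langle e,\varphi_\alpha\rangle|^2$. By Lemma \ref{rules}(d), the number of $\lambda_\alpha$ in an interval of length $\delta$ has $l$th factorial moment at most $(CN\delta)^l$. The limiting spectral measure is therefore atomic, and no two atoms merge. The bound $\E\im g\le1$ excludes a linear term in $g$.

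By translation invariance the intensity has the form $\pi^{-1}d\lambda\,\mathcal P(dz)$. Let $m_l$ be the moments of $\mathcal P$. Averaging over $e$ gives $\E[z_\alpha^l\,|\,H]=(1+o(1))\,l!\,w_\alpha^l$. Hence, for $l\ge1$,
\begin{equation}\label{wl}
\E\sum_\alpha w_\alpha^l\,\delta_{\lambda_\alpha}\ \longrightarrow\ \frac{m_l}{\pi\,l!}\,d\lambda
\end{equation}
vaguely. The measures on the left have density at most $1/\pi$, because $\E\im g_n\le1$ and $w_\alpha\le1$. Thus $m_l\le l!$, and the moments determine $\mathcal P$. It remains to show that $m_l=I_l$.

\emph{Generating function.} Let $K=P_0\R P_0$. For $0\le h\le1/2$ put
\begin{gather*}
\mathcal Z_n(h)=\E\left|\frac{\det(1+ihK)}{\det(1-ihK)}\right|^2=\E\det(1-4h\mathcal B),\\
\mathcal B=(1-ihK)^{-1}(\im K)(1+ihK^*)^{-1}.
\end{gather*}
The second form extends analytically to $|h|\le1/2$. There, by Lemma \ref{rules}(d), it equals $1-4h\E\tr\mathcal B+O(\eta^2)$ for $\eta\le1$, uniformly in $n$.

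Insert $\im K=\sum_\alpha\X_\alpha P_0\varphi_\alpha\varphi_\alpha^*P_0$, where $\X_\alpha=\eta^2/(\lambda_\alpha^2+\eta^2)$. In the $\alpha$th term keep only the contribution of level $\alpha$ to $K$. This changes $K$ in norm by at most
\[
\max_{\alpha'\ne\alpha}\X_{\alpha'}^{1/2}\le\eta^{1/2}+\eta^{-1/2}\sum_{\alpha'\ne\alpha}\X_{\alpha'} .
\]
By Lemma \ref{rules}(d) the total mean error is $O(\eta^{3/2})$ at fixed $N$. The $\alpha$th term becomes $w_\alpha\eta^2/(\lambda_\alpha^2+\eta^2(1+hw_\alpha)^2)$. Expanding in $h$ and using Eq.~(\ref{wl}), we get
\begin{equation}\label{Zexp}
\mathcal Z_n(h)=1+4\eta\sum_{l\ge1}\frac{(-h)^lm_l}{l!}+O(\eta^{3/2})+o_{n\to\infty}(1).
\end{equation}

\emph{The superintegral.} Parametrize $Q=\mathsf g\Lambda\mathsf g^{-1}$ with $\mathsf g=\left(\begin{smallmatrix}1&Z\\ \tilde Z&1\end{smallmatrix}\right)$. Here $\tilde Z_{BB}=\bar Z_{BB}$, $|Z_{BB}|<1$ and $\tilde Z_{FF}=-\bar Z_{FF}$. For one site and sufficiently large $n$, the colour-flavour transformation \cite{Z96,Z21} states that
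\[
\E\,e^{\bar\varphi_+\U\varphi_++\bar\varphi_-\U^*\varphi_-}
=\int dQ\,\Sdet^n(1-Z\tilde Z)\,e^{\bar\varphi_+Z\varphi_-+\bar\varphi_-\tilde Z\varphi_+}
\]
for supervectors $\varphi_\pm$ with $n$ bosonic and $n$ fermionic components. Apply it at every site, integrate against a Gaussian, and continue analytically. For strict contractions $\Sc_\pm$ that do not mix bosons and fermions, this gives
\[
\E_\emptyset\big[\Sdet(1-\U\Sc_+)\Sdet(1-\U^*\Sc_-)\big]^{-1}
=\int DQ\,\frac{\Sdet(1-Z\tilde Z)}{\Sdet(1-\Sc_+Z\Sc_-\tilde Z)} .
\]
From here on $Z$, $\tilde Z$ and $Q$ are direct sums over sites, tensored with $1_n$. Put
\[
\mathcal A=iT+\eb(1+hkP_0)\Lambda=\mathrm{diag}(\mathcal A_+,-\mathcal A_-),\qquad
\Sc_\pm=(\mathcal A_\pm-1)(\mathcal A_\pm+1)^{-1}.
\]
Block multiplication of $(Q+\mathcal A)\mathsf g$ shows that the last integrand is $\Sdet(\Lambda+\mathcal A)/\Sdet(Q+\mathcal A)$. With Eq.~(\ref{cayley}) we obtain
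\[
\mathcal Z_n(h)=\E\int DQ\,\Sdet^{-1}(Q+\mathcal A).
\]

For each $T$ this integral lies in $[0,1]$. We may therefore fix a sequence of matrices $T$ with $\|T\|\to0$ and $\|T_{xy}\|_2^2\to\beta_{xy}$. Since $Q^2=1$,
\[
\ln\Sdet(Q+\mathcal A)=\Str Q\mathcal A-\int_0^1\lambda\Str\big[Q\mathcal A(Q+\lambda\mathcal A)^{-1}\mathcal A\big]d\lambda .
\]
The right side tends to $S+h\eta\Str(Q_0k\Lambda)$.

To justify dominated convergence, cover the compact sector by finitely many charts. The numerical bosonic block of $\Lambda Q_x$ is positive, with determinant $1$ and trace $2\lambda_x$, and $i\Lambda T$ is anti-Hermitian. The numerical fermionic block of $Q_x$ is unitary. So the numerical part of $(Q+\lambda\mathcal A)^{-1}$ has norm at most $2\max\lambda_x$. As $\|\mathcal A\|_2$ is bounded, all Grassmann coefficients of the logarithm are polynomially bounded in the $\lambda_x$, and the fermionic determinant is bounded. The bosonic determinant has modulus at least $\prod_x(1+2\eta\lambda_x/n)^n$, which increases with $n$. Hence
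\[
\mathcal Z_n(h)\to\int DQ\,e^{-S-h\eta\Str(Q_0k\Lambda)} .
\]
Vitali's theorem extends this to $|h|<1/2$. Comparing Taylor coefficients with Eq.~(\ref{Zexp}) and letting $\eta\to0$ gives $I_l=m_l$.

\section{Transmission through a shell}\label{appB}

We prove Lemma \ref{barrier} by induction on the width, in the spirit of the finite-volume criteria of Ref.~\cite{ASFH}.

Let $Z$ be disjoint from a set $D_1$. Lemma \ref{rules}(b,c) gives $\ts_{D_1\cup Z}(X,Y)\le\ts_{D_1}(X,Y)+\mathsf y$, where
\begin{equation}\label{reveal}
\E_{D_1}\mathsf y^2\le\min(\mathsf x_1,\mathsf x_2)^2,\qquad
\E_{D_1}\mathsf y^{1/2}\le C(\mathsf x_1\mathsf x_2)^{1/2},
\end{equation}
with $\mathsf x_1=\ts_{D_1}(Z,Y)$ and $\mathsf x_2=\ts_{D_1}(X,Z)$. In particular, adding a subset of $X$ or of $Y$ to $D_1$ multiplies the mean of $\ts(X,Y)^2$ by at most $4$.

\emph{An absorbing gap.} Let $Z,Z'$ be disjoint, $D\subset Z'$ and $D\subset D'\subset Z\cup Z'$. We claim that
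\begin{equation}\label{gap}
\E_D\big[\ts_{D'}(Z',Z)^2+\ts_{D'}(Z,Z')^2\big]\le CB^2\Big(\frac{\min(|Z|,|Z'|)}{\dist(Z,Z')}+\frac{\nu_D}{\dist(Z,D)}\Big).
\end{equation}
At the cost of a factor $4$, assume $D'\subset Z'$. Let $\mathsf G=P_{Z'}W_{D'}^{1/2}G_{D'}$. For $X$ disjoint from $Z'$ we have $i(1+\eb)\mathsf GP_X=\mathsf GTP_X$. Using this twice gives
\[
\|\mathsf GP_Z\|_2\le\|\mathsf GT_{Z'Z}\|_2+\|T\|^2\|\mathsf G\|_2 .
\]
Moreover $\E_D\mathsf G^*\mathsf G\le\im G_D$ and $P_{D^c}(\im G_D)P_{D^c}\le1$. The two terms thus have mean squares at most
\[
2n\nu_D\|T_{DZ}\|^2+2\|T_{Z'Z}\|_2^2\qquad\text{and}\qquad n\|T\|^4(\nu_D+N).
\]
Eq.~(\ref{norm}) and $n\ge N^2$ prove the claim for $\ts_{D'}(Z',Z)$. The other term is its adjoint version.

\emph{Induction.} For a shell $S=[a,a+m)\subset J$, with $m$ a power of $3$, put
\[
\ts(S)=\ts_{D\cup S}\big([a+m,\infty),[a-m,a)\big).
\]
Let $\alpha_m$ and $\mu_m$ be the maxima of $\E_D\ts(S)^{1/2}$ and $\E_D\ts(S)^2$ over such shells. Eq.~(\ref{gap}) with $Z=[a-1,a+1)$ and $Z'=Z^c$ gives $\mu_1\le C\sigma^2$, and hence $\alpha_1\le C\sigma^{1/2}$.

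Split $[a,a+3m)$ into consecutive shells $S_1,S_0,S_2$ of width $m$. Put $X=[a+3m,\infty)$, $Y=[a-3m,a)$ and $D'=D\cup S_1\cup S_2$. Then
\[
\ts_{D'}(X,Y)\le\epsilon_0,\qquad
\ts_{D'}(S_0,Y)\le\ts(S_1)+\epsilon_1,\qquad
\ts_{D'}(X,S_0)\le\ts(S_2)+\epsilon_2,
\]
with $\E_D\epsilon_i^2\le C\sigma^2$. Indeed, by Eq.~(\ref{reveal}) it suffices to bound the mean squares of
\[
\ts_{D'}(X,Y),\quad \ts_{D\cup S_1}(S_2,Y),\quad \ts_{D\cup S_1}(S_0,[a-3m,a-m)),\quad \ts_{D\cup S_2}(X,S_1).
\]
Apply Eq.~(\ref{gap}) with $Z=Y\cup S_1$ for the first two, $Z=[a-3m,a-m)$ for the third, and $Z=S_1$ for the fourth. In each case $Z'$ consists of the sites at distance at least $m$ from $Z$.

Now add $S_0$ and use Eq.~(\ref{reveal}). Either $\mathsf x_i\le2\ts(S_i)$ for both $i$, or $\min(\mathsf x_1,\mathsf x_2)\le2(\epsilon_1+\epsilon_2)$. The variables $\ts(S_1)$ and $\ts(S_2)$ are independent under $\Prob_D$. Using $\min(\mathsf x_1,\mathsf x_2)^2\le\mathsf x_1^{3/2}\mathsf x_2^{1/2}$, we find
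\[
\alpha_{3m}\le C\alpha_m^2+C\sigma^{1/2},\qquad \mu_{3m}\le C\mu_m^{3/4}\alpha_m+C\sigma^2 .
\]
For small $\sigma$ the first recursion gives $\alpha_m\le C\sigma^{1/2}$ for all $m\le\ell$. The second then gives $\mu_\ell\le C\sigma^2$.

Finally, $\ts_{D\cup J}(O,I)\le\ts(J)+\ts_{D\cup J}(J\cup O,[0,R-2\ell))$. The last term has mean square at most $CK\sigma^2$ by Eq.~(\ref{gap}). Adding the sites of $I$ and then those of $O$ costs a factor $16$ and gives the bound on $P_O\R P_I$.

\section{Contribution of a single resonance}\label{appC}

We prove Proposition \ref{sharp}. Fix $\epsilon\in(0,1)$. The symbols $O$ and $o$ refer to $B\to0$ at fixed $\epsilon$, after $n\to\infty$ along a subsequence. They are uniform in $q$, $\eta$ and $N$. Constants $C$ do not depend on $\epsilon$. As before, we discard events whose probability vanishes as $n\to\infty$.

\emph{Step 1: splitting the hopping.} Let $L=B/\eta$, so that $L\to\infty$ and $L/N\to0$. Choose powers of $9$, $R\in[\epsilon L,9\epsilon L)$ and $r=R/K$. With centre $0$, put $A=[0,r)$, $D=[0,R)$ and $O=D^c$. For $y\in O$ let $c_y=\min_{x\in A}\beta_{xy}$ and $a_y=\sqrt{c_y}/\eta$. Put $a=\sum_{y\in O}a_yP_y$. Then
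\[
a_y\le CL/|y|,\qquad \|a\|=O(1),\qquad \eta\sum a_y^2=O(B).
\]

Write $T=T^\circ+T^\bullet$ with independent Gaussian terms, where $T^\bullet$ couples only $A$ to $O$, with variances $c_y/n^2$. By Eq.~(\ref{norm0}), $\|T^\bullet\|^2=O(B\eb)$. Unless stated otherwise, quantities with a subscript $A$ or $D$ refer to $H^\circ=V+T^\circ$. Sections \ref{sec_escape} and \ref{sec_apriori} apply to this matrix.

Its couplings between $x\in A$ and $y\in O$ are at most $CB^2r/|y|^3$. So Eqs.~(\ref{norm0}) and (\ref{flux}) give $\chi\le CB/(\epsilon K)$ in Lemma \ref{step}. At fixed $K$, Eq.~(\ref{escape}) gives $\langle p_A+\tilde p_A\rangle_A=O(B)$. Eqs.~(\ref{sA}), (\ref{sigma}) and (\ref{offres}) then give $\langle\sigma^2\rangle_A=o(B)$. By Lemma \ref{step} and H\"older's inequality,
\[
\langle p_D+\tilde p_D\rangle_D\le CB/(\epsilon K)+o(B).
\]
We now let $K\to\infty$ sufficiently slowly as $B\to0$. Then $\langle1\rangle_D=1+o(1)$ and
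\begin{equation}\label{inner}
\begin{gathered}
\langle p_D+\tilde p_D\rangle_D=o(B),\qquad \langle\eta\nu_D^\perp\rangle_D\le C\epsilon B,\\
\big\langle s_D+\|P_{A^c}\psi_D\|^2/\rho_D\big\rangle_D=o(1).
\end{gathered}
\end{equation}
The last estimate uses Eq.~(\ref{sA}) and $\E_A\|P_{A^c}\psi_D\|^{2q}\le(2\phi_A)^q$.

\emph{Step 2: conditioning on the box.} Fix $e$, $T^\circ$ and $V_x$, $x\in D$, and let $\hat\E$ average over everything else. Rescale $e$ so that $\rho_D=1$, and write $u=u_D$, $\tilde u=\tilde u_D$.

Let $T_1$ couple only $A$ to $O$, be independent of $V_x$, $x\in O$, and satisfy $\|T_1\|^2=O(B\eb)$. Put $\psi_1=\eb^{1/2}(H^\circ+T_1-i\eb)^{-1}e$. The vector $v=G_De$ obeys
\[
(H^\circ+T_1-i\eb)v=e+(V+i)P_Ov+T_1P_Av+T_1P_Ov .
\]
Apply the resolvent. Estimate the last three terms by Lemma \ref{rules}(b), by Lemma \ref{rules}(a) for the imaginary part of the resolvent, and by the norm bound $1/\eb$, respectively. This gives
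\begin{equation}\label{trial}
\E_D\|\psi_1-u\|^2\le Cp_D+C\|T_1P_Au\|^2/\eb .
\end{equation}
With $T_1=T^\bullet$ we get $\hat\E\|\psi-u\|^2\le Cp_D+O(B)$, and similarly for $\tilde\psi$. Therefore $\E\rho^q$ is the same for $H$ and $H^\circ$ up to a factor $1+o(1)$. Also, by Eqs.~(\ref{geom}) and (\ref{lip}),
\[
\hat\E\,\Psi(\psi,\tilde\psi)^2\le C(\eta\nu_D^\perp+p_D+\tilde p_D)+O(B).
\]

By Eq.~(\ref{inner}) and Markov's inequality, outside an event of $\langle\cdot\rangle_D$-weight $o(1)$ we have the pointwise bounds
\begin{equation}\label{good}
p_D+\tilde p_D=o(B),\qquad \eta\nu_D^\perp+s_D+\|P_{A^c}\psi_D\|^2=o(1).
\end{equation}
The exceptional event contributes at most $C\epsilon B+o(B)$ to $\Phi_q/M_q$. From now on assume Eq.~(\ref{good}). We call a random variable \emph{negligible} if its mean square under $\hat\E$ is $o(B)$.

Let $f=P_Au/\|P_Au\|$, so that $\|f-u\|+\|u-\tilde u\|=o(1)$. The variances of $T^\bullet$ do not depend on $x\in A$. Hence $T^\bullet f=\eb\,\xi$, where $\xi=a\gamma$ with a standard complex Gaussian vector $\gamma$, and
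\[
T_1=T^\bullet-\eb(\xi f^*+f\xi^*)
\]
is independent of $\gamma$. We use this $T_1$ below. Since $T_1f=0$, Eq.~(\ref{trial}) shows that $\|\psi_1-u\|$ and $\|\tilde\psi_1-\tilde u\|$ are negligible.

\emph{Step 3: the resolvent away from the box.} In the rest of this appendix let
\[
\R=\eb(H^\circ+T_1-i\eb)^{-1},\qquad \X=\R^*\R=\im\R,\qquad \Cv=\R a^2\R^* .
\]
Lemma \ref{rules}(d) gives $\hat\E\|b\R\|_2^2\le\eta\sum b_y^2$ for any real function $b$ on $O$, and
\begin{equation}\label{traces}
\hat\E\tr\Cv=O(B),\qquad \hat\E\tr\wedge^2\Cv=O(B^2),\qquad \hat\E(\tr\Cv)^2=O(B).
\end{equation}

The matrix $T^\circ+T_1=T-\eb(\xi f^*+f\xi^*)$ satisfies Eq.~(\ref{norm}) with a larger constant. Indeed, $n\eb^2\|P_X\xi\|^2\to\sum_{y\in X}c_y$, and $c_y\le\beta_{xy}$ for all $x\in A$. Further, $\|W_D^{-1/2}T_1W_D^{-1/2}\|=O(\sqrt B)$. By the resolvent identity, adding $T_1$ at most doubles $\nu_D$, which is $o(1/\eta)$ by Eqs.~(\ref{geom}) and (\ref{good}).

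Consider a ball $X$ whose radius and distance from $D$ are of order $L$. Apply Lemma \ref{barrier} with $I\cup J=X$ and $\ell$ of order $\delta L$, for a small fixed $\delta$. Then $\sigma^2=o(B)$, and
\[
\hat\E\|[P_X,\R]\|_2^2\le C\eta|J|+o(B)\le C\delta B+o(B).
\]
As $\delta$ is arbitrary, the left side is $o(B)$.

For $|y|$ of order $L$ we have $a_y=(1+o(1))L/(2|y|)$. So for every $\delta>0$ we can write $a$ as a combination of boundedly many such $P_X$, with bounded coefficients, plus a remainder $b$ with $\eta\sum b_y^2\le\delta B$. It follows that
\begin{equation}\label{comm}
\hat\E\|[a,\R]\|_2^2=o(B).
\end{equation}

We also need the density of states. For $y\in O$ and $l\ge1$,
\begin{equation}\label{dos}
\hat\E\tr P_y\X^l\to\frac\eta\pi\int\frac{d\lambda}{(1+\lambda^2)^l}\qquad(n\to\infty).
\end{equation}
To see this, let $G_D$ refer for the moment to $T'=T^\circ+T_1$. Lemma \ref{rules}(a) gives $\E_D\R^j=(\eb G_D)^j$, and $(1+\eb)G_DP_y=i(1-G_DT')P_y$. Moreover $\|W_D^{1/2}G_DT'\|_2^2\le\|T'\|^2\tr\im G_D$ is bounded in $n$. Hence $\eb\tr P_yG_D\to i\eta$, and $\|G_DP_y\|_2$ and $\|P_yG_D\|_2$ grow at most like $\sqrt n$. So $\tr P_y(\eb G_D)^j\to0$ for $j\ge2$. By partial fractions, $\X^l$ is a linear combination of $\im\R$ and of $\R^j,\R^{*j}$ with $j\ge2$. This proves Eq.~(\ref{dos}).

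\emph{Step 4: restoring the rank-two term.} Put $w=\R\xi$, $\tilde w=\R^*\xi$ and $\Sigma=\langle\xi,w\rangle$. The variable
\[
\Theta=\|\psi_1-u\|+\|\tilde\psi_1-\tilde u\|+\|P_Dw\|+\|P_D\tilde w\|+|\langle\xi,\psi_1\rangle|+|\langle\xi,\tilde\psi_1\rangle|
\]
is negligible. For the middle terms use $P_D\R a=P_D[\R,a]$. For the last two, average over $\gamma$ and use $\|P_Ou\|^2+\|P_O\tilde u\|^2=o(B)$. Since $2\|\R\psi_1\|=\|\psi_1-\tilde\psi_1\|$, we have $\|\R f\|\le o(1)+C\Theta$.

The variable $\Xi=\|w\|+|\Sigma|$ has mean square $O(B)$. Indeed, the $\gamma$-average of $|\Sigma|^2$ is
\[
\|a\R a\|_2^2+\re(\tr a^2\R)^2+2(\tr\Cv)^2 ,
\]
and the middle term has mean $O(B^2)$ by Lemma \ref{rules}(a).

The resolvent identity gives $\psi=\psi_1-\alpha w-\alpha_1\R f$, where $\alpha=\langle f,\psi\rangle$ and $\alpha_1=\langle\xi,\psi\rangle$ solve
\[
\alpha(1+\langle f,w\rangle)+\alpha_1\langle f,\R f\rangle=\langle f,\psi_1\rangle,\qquad
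\alpha\Sigma+\alpha_1(1+\langle\tilde w,f\rangle)=\langle\xi,\psi_1\rangle .
\]
If $\delta\to0$ slowly enough, the event $\{\Theta\le\delta,\ \Xi\le\delta^{-1/2}\}$ fails with probability $o(B)$. On this event $|\alpha-1|\le C\delta^{1/2}$ and $|\alpha_1|\le C(\Theta+\Xi)$. Thus
\[
\|\psi-u+w\|\le C\Theta+C\delta^{1/2}\Xi ,
\]
and the right side is negligible. The same bound holds for $\|\tilde\psi-\tilde u+\tilde w\|$.

Apply the isometry $v\mapsto(\langle u,v\rangle,\Pi v)$ to $\psi$ and to $\tilde\psi/\langle u,\tilde u\rangle$, noting that $\langle u,\tilde u\rangle=1+o(1)$. Let $\Delta$ be the sum of the distances of the images from $(1,-w)$ and $(1,-\tilde w)$. The products $\langle u,w\rangle$ and $\langle u,\tilde w\rangle$ are negligible. So Eq.~(\ref{geom}) gives
\[
\Delta\le C(\eta\nu_D^\perp)^{1/2}+\Delta_1 ,
\]
where $\hat\E\Delta_1^2=O(B)$ and $\Delta_1$ is negligible on the event above. Off that event, H\"older's inequality bounds the contribution of $\Delta_1^{2q}$ by $O(B)^qo(B)^{1-q}=o(B)$. By Eq.~(\ref{lip}),
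\begin{equation}\label{compare}
\Big|\big(\hat\E\,\Psi(\psi,\tilde\psi)^2\big)^{1/2}-\big(\hat\E\,\Psi_0^2\big)^{1/2}\Big|\le C(\eta\nu_D^\perp)^{1/2}+o(\sqrt B),
\end{equation}
where $\Psi_0=\Psi((1,-w),(1,-\tilde w))$.

\emph{Step 5: the Gaussian average.} Given $\R$, the vector $w$ is Gaussian with covariance $\Cv$, and $w=\mathcal U\tilde w$ with the unitary $\mathcal U=1+2i\R$. Therefore
\[
\Psi_0^2=(1+\|w\|^2)^{q-2}\Big[4\langle w,\X w\rangle+\big(\|w\|^4-|\langle w,\mathcal Uw\rangle|^2\big)\Big].
\]
The term in round brackets is non-negative. By Wick's theorem its $\gamma$-average is
\[
(\tr\Cv)^2+\tr\Cv^2-|\tr\Cv\,\mathcal U|^2-\tr(\Cv\,\mathcal U\Cv\,\mathcal U^*)
\le\|[\Cv,\mathcal U]\|_2^2+6\tr\wedge^2\Cv ,
\]
as one checks in an eigenbasis of $\Cv$. Since $[\Cv,\mathcal U]=2i\R[a^2,\R]\R^*$, this has mean $o(B)$ by Eqs.~(\ref{traces}) and (\ref{comm}).

In the remaining term expand $w$ in the same eigenbasis. The off-diagonal entries of $\X$ average to zero. In the $j$th diagonal term replace $\|w\|^2$ by $|w_j|^2$. The total cost is at most $C\tr\wedge^2\Cv$. Thus
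\[
\hat\E\,\Psi_0^2=\hat\E\tr[\X\,\Cv\,h(\Cv)]+o(B),\qquad
h(\mu)=4\,\E\big[|\gamma_1|^2(1+\mu|\gamma_1|^2)^{q-2}\big],
\]
where $\gamma_1$ is a standard complex Gaussian variable.

Approximate $h$ uniformly by polynomials on a fixed interval containing $[0,\|a\|^2]$. An accuracy $\delta$ costs $\delta\,O(B)$. For each monomial, commuting the factors gives
\[
\tr[\X\Cv^{j+1}]=\tr[a^{2j+2}\X^{j+2}]+O\big(\|[a,\R]\|_2\|a\R\|_2\big),
\]
and the error has mean $o(B)$. Now use Eq.~(\ref{dos}), and convert the sum over $y$ into an integral over $v=L/(2|y|)$:
\[
\hat\E\,\Psi_0^2=\frac B\pi\int\frac{d\lambda}{(1+\lambda^2)^2}\int_0^{L/(2R)}h\Big(\frac{v^2}{1+\lambda^2}\Big)dv+o(B).
\]
As $\epsilon\to0$, the coefficient of $B$ tends, uniformly in $q$, to
\[
\frac4\pi\,\E|\gamma_1|\int\frac{d\lambda}{(1+\lambda^2)^{3/2}}\int_0^\infty(1+v^2)^{q-2}dv
=\frac{2\,\Gamma(3/2-q)}{\Gamma(2-q)} .
\]
Finally, take the $L^2$ norm of Eq.~(\ref{compare}) with respect to $\langle\cdot\rangle_D$. By Eq.~(\ref{inner}) and Step 2, the total error in $(\Phi_q/M_q)^{1/2}$ is at most $C\sqrt{\epsilon B}+o(\sqrt B)$. Letting $B\to0$ and then $\epsilon\to0$ proves Proposition \ref{sharp}.

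\begin{thebibliography}{99}
\bibitem{Efetov} K. Efetov, \emph{Supersymmetry in Disorder and Chaos} (Cambridge University Press, 1997).
\bibitem{O12} A. Ossipov, Virial expansion of the non-linear sigma model in the strong coupling limit, arXiv:1206.0216.
\bibitem{YO07} O. Yevtushenko and A. Ossipov, Supersymmetry approach to almost diagonal random matrices, arXiv:cond-mat/0701444.
\bibitem{MFD96} A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E \textbf{54}, 3221 (1996).
\bibitem{ME00} A. D. Mirlin and F. Evers, Phys. Rev. B \textbf{62}, 7920 (2000).
\bibitem{L90} L. S. Levitov, Phys. Rev. Lett. \textbf{64}, 547 (1990).
\bibitem{BG12} E. Bogomolny and O. Giraud, Multifractal dimensions for all moments for certain critical random matrix ensembles in the strong multifractality regime, arXiv:1112.2164.
\bibitem{SS18} M. Shcherbina and T. Shcherbina, Universality for 1d random band matrices: sigma-model approximation, arXiv:1802.03813.
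\bibitem{PSSS} R. Peled, J. Schenker, M. Shamis and S. Sodin, On the Wegner orbital model, arXiv:1608.02922.
\bibitem{FYY} J. Fan, F. Yang and J. Yin, Localization lengths of power-law random band matrices, arXiv:2604.12248.
\bibitem{Lloyd} P. Lloyd, J. Phys. C \textbf{2}, 1717 (1969).
\bibitem{Brouwer} P. W. Brouwer, Phys. Rev. B \textbf{51}, 16878 (1995).
\bibitem{AM} M. Aizenman and S. Molchanov, Commun. Math. Phys. \textbf{157}, 245 (1993).
\bibitem{Minami} N. Minami, Commun. Math. Phys. \textbf{177}, 709 (1996).
\bibitem{GV} G. M. Graf and A. Vaghi, Lett. Math. Phys. \textbf{79}, 17 (2007).
\bibitem{MFME06} A. D. Mirlin, Y. V. Fyodorov, A. Mildenberger and F. Evers, Phys. Rev. Lett. \textbf{97}, 046803 (2006).
\bibitem{BvH} A. S. Bandeira and R. van Handel, Ann. Probab. \textbf{44}, 2479 (2016).
\bibitem{Z96} M. R. Zirnbauer, J. Phys. A \textbf{29}, 7113 (1996).
\bibitem{Z21} M. R. Zirnbauer, Color-flavor transformation revisited, arXiv:2109.10272.
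\bibitem{ASFH} M. Aizenman, J. H. Schenker, R. M. Friedrich and D. Hundertmark, Commun. Math. Phys. \textbf{224}, 219 (2001).
\end{thebibliography}

\end{document}
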